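\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\cu}{\subseteq}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\Oe}{\widetilde O(\ve)}
\newcommand{\Om}{\widetilde\Omega(1)}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\aff}{aff}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Identifiability and Robust Recovery of Rank-Deficient Nonnegative\\ Matrix Factorization under the Expanded Sufficiently Scattered Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

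\begin{document}
\maketitle

\begin{abstract}
Known guarantees for nonnegative matrix factorization (NMF) with one sufficiently scattered factor need a basis of full column rank and a normalization of the ground truth. We remove both requirements. Suppose the data has rank $d$ and the coefficients satisfy the expanded sufficiently scattered condition with parameter $p$. If $2\lceil p^2\rceil\le d$, then a basis with nondegenerate faces is identifiable, however many columns it has, and this threshold is sharp. For row-stochastic coefficients, the recovery error is linear in the noise. When the basis spans a simplicial polytope and $p^2\le(1/2-o(1))d$, a randomized polynomial-time algorithm achieves such an error.
\end{abstract}

\section{Introduction}

NMF writes a data matrix $X\in\R^{m\times n}$ as $X=WH^\top$, with $W\in\R_+^{m\times r}$ and $H\in\R_+^{n\times r}$. The columns of $W$ stand for materials, sources or topics, and each row of $H$ says how they are mixed in one data point. Geometrically, $\cone(X)\cu\cone(W)$. Many cones contain the data, so an assumption is needed to single out the ground truth $(W^\#,H^\#)$.

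\paragraph{Scattering and minimum-volume NMF}
For $p\ge1$, a matrix $H\in\R_+^{n\times r}$ satisfies the \emph{expanded sufficiently scattered condition}, or is $p$-SSC, if
\[
\Cp:=\{h\in\R^r_+\mid e^\top h\ge p\|h\|\}\;\cu\;\cone(H^\top).
\]
The condition comes from \cite{SBG} and, in an equivalent form, from \cite{Lin}. It weakens as $p$ grows. For $p=1$ it is separability \cite{DS,AGKM}: every column of $W$ appears in the data. For $r>2$, the classical SSC \cite{HSS} amounts to the $p$-SSC for some $p<\sqrt{r-1}$.

If $W^\#$ has full column rank and $H^\#$ is row stochastic and SSC, then $\conv(W^\#)$ is the simplex of least volume around the data \cite{FMHS,Lin}. Barbarino, Gillis and Saha \cite{BGS} recently used the $p$-SSC to prove that this criterion, min-vol NMF, is robust to noise.

\paragraph{Open question: more components than the rank}
These results require $r=d:=\rank(X)$. They say nothing about a scene with more materials than spectral bands, or a recording with more sources than sensors. A regularized volume is used in practice in this rank-deficient case \cite{LAG}, and \cite{BGS} asks whether recovery and robustness can be proved there. We show that both hold under the $p$-SSC, with no upper bound on $r$. The volume of the enclosing polytope, however, is the wrong criterion (Remark~\ref{rem:vol}).

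\paragraph{The role of normalization}
There is a second gap, even for $r=d$. Rescaling the columns of $H$ does not change the factorization, but it can destroy the SSC. Normalization is therefore a real hypothesis. Consider
\[
\begin{pmatrix}1&0&1&0\\0&0&1&1\\1&1&1&1\end{pmatrix}
=\begin{pmatrix}1&0&0\\0&1/3&0\\1&0&1\end{pmatrix}
\begin{pmatrix}1&0&1&0\\0&0&3&3\\0&1&0&1\end{pmatrix}.
\]
Here $\cone(H^\top)=\{h\ge0\mid h_2\le\frac34e^\top h\}\supseteq\mathcal C_{4/3}$, so $H$ is SSC. Exchanging the first two rows of $X$ only permutes its columns. This gives a second SSC factorization with a different basis. In particular, \cite[Theorem~1]{FHS}, which is stated for an unnormalized ground truth, needs the SSC to hold after the scaling $H^\top e=e$ made in its proof. We determine exactly how much scattering makes normalization unnecessary.

\paragraph{Summary of our main contributions}
Throughout the paper, $k:=\lceil p^2\rceil$. We impose only the following condition on the geometry of the basis.

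\begin{definition}
A matrix $W$ is \emph{$2k$-simplicial} if $2k\le\rank(W)$, its columns generate distinct extreme rays of the pointed cone $\cone(W)$, and each $2k$-dimensional face of this cone contains exactly $2k$ columns.
\end{definition}

Every matrix with $r\ge2k$ independent columns is $2k$-simplicial. So is every matrix of rank greater than $2k$ whose columns generate distinct extreme rays and are in general position. No incoherence is involved, and $r$ is arbitrary.

\begin{assumption}\label{as:1}
$X=W^\#(H^\#)^\top$ has rank $d$, the matrix $W^\#\in\R_+^{m\times r}$ is $2k$-simplicial, and $H^\#$ is $p$-SSC.
\end{assumption}

\begin{theorem}\label{th:1}
Under Assumption~\ref{as:1}, let $X=WH^\top$ be any NMF with $H$ $p$-SSC. Then $\cone(W)\cu\cone(W^\#)$. Moreover, $W$ has more than $r$ columns unless it equals $W^\#$ up to permutation and positive scaling of columns.

For rational $X$, one can compute $W^\#$ from $X$ and $k$, up to the same ambiguity, in deterministic time $n^{3k}$ times a polynomial in the size of $X$.
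\end{theorem}

Thus the ground truth basis is that of the smallest $p$-SSC factorization, and $r$ need not be known. The theorem requires $p^2\le\lfloor d/2\rfloor$. This is exactly the threshold for $r=d$, and it is the threshold up to an additive constant for $r\ge d+2$.

\begin{theorem}\label{th:2}
Suppose that (a) $r=d\ge3$ and $p^2>\lfloor d/2\rfloor$, or (b) $d\ge5$, $r\ge d+2$ and $p^2>\lfloor d/2\rfloor+2$. Then some matrix of rank $d$ has two $p$-SSC NMFs of size $r$ with different basis cones. Both cones have $r$ extreme rays, and all their proper faces are simplicial.
\end{theorem}

For noisy data we use the model of \cite{BGS} without its rank condition. Here $W^\#$ may have negative entries.

\begin{assumption}\label{as:2}
$X=W^\#(H^\#)^\top+N^\#$, where $H^\#$ is row stochastic and $p$-SSC, and $\|N^\#\|_{1,2}\le\ve$. The $r$ columns of $W^\#$ are the distinct vertices of a polytope $P$ of dimension $d-1$.
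\end{assumption}

\begin{theorem}\label{th:3}
Under Assumption~\ref{as:2}, suppose that $W^\#$ with a row of ones appended is $2k$-simplicial. There are $\ve_0,C>0$, depending only on $W^\#$ and $p$, with the following property. If $\ve\le\ve_0$, $W\in\R^{m\times r}$, $H$ is row stochastic and $p$-SSC, and $\|X-WH^\top\|_{1,2}\le\ve$, then
\[
\min_\Pi\|W^\#-W\Pi\|_{1,2}\le C\ve .
\]
\end{theorem}

Our last result makes recovery efficient for all $p$ up to nearly the same threshold. A polytope is \emph{simplicial} if its facets are simplices, as is the case for vertices in general position. Its \emph{margin} is the least distance from a vertex to the affine hull of a facet not containing it.

\begin{theorem}\label{th:4}
There are absolute constants $C_0,C_1,C_2$ and a randomized algorithm with the following property. Under Assumption~\ref{as:2}, let $P$ be simplicial, with diameter at most $1$ and margin at least $\gamma>0$. Suppose that
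\[
p^2\le\frac d2-C_0d^{3/4}\qquad\text{and}\qquad\ve\le(\gamma/d)^{C_1}.
\]
On rational input $(X,d,\gamma,\ve)$, the algorithm runs in time polynomial in the bit size of the input. With probability at least $0.9$ it returns $W^*\in\R^{m\times r}$ with
\[
\min_\Pi\|W^\#-W^*\Pi\|_{1,2}\le(d/\gamma)^{C_2}\,\ve .
\]
\end{theorem}

Recovery is exact for $\ve=0$. The running time is polynomial in $\log(1/\gamma)$, and it stays polynomial although $P$ may have exponentially many facets. The hypotheses do not force $n$ to be large. For example, the $\binom r2$ rows $(e_i+e_j)/2$ form a $2$-SSC matrix, because their convex hull is $\{h\in\Delta^r\mid h\le e/2\}$.

\paragraph{Recovery of $H^\#$}
Given $W^\#$, the coefficients of a noiseless data point are unique whenever it lies on a simplicial face. For $r=d$ this covers all points. For $r>d$, interior points have several representations, so we only aim to recover $W^\#$.

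\paragraph{Outline of the paper}
Section~\ref{s:2} extracts a scale-invariant consequence of the $p$-SSC. Section~\ref{s:3} proves Theorems~\ref{th:1} and~\ref{th:2} and compares them with earlier work. Section~\ref{s:4} proves Theorems~\ref{th:3} and~\ref{th:4}. The estimates behind Theorem~\ref{th:4} are in the Appendix.

\paragraph{Notation}
We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $e_I=\sum_{i\in I}e_i$, $h(I)=e_I^\top h$, and $\Delta^r$ for the unit simplex. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $\|A\|_{1,2}$ is the largest norm of a column of $A$. The letter $\Pi$ denotes a permutation matrix. The dimension of a cone is that of its linear span, and a cone counts as a face of itself. See \cite{Z} for standard facts on polyhedra.

\section{Expanded SSC and filled faces}\label{s:2}

\begin{definition}
A pointed polyhedral cone $S$ with $\cone(X)\cu S\cu\spn(X)$ is \emph{$k$-filled} if each $k$-dimensional face of $S$ is linearly spanned by the columns of $X$ that it contains.
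\end{definition}

The same is then true of every face of dimension at least $k$, since such a face is spanned by its $k$-dimensional faces.

\begin{lemma}\label{l:fill}
Let $X=WH^\top$, where $W$ has $r>k$ columns, $\cone(W)$ is pointed, and $H$ is $p$-SSC. Then $r\le n$, $\spn(W)=\spn(X)$, and $\cone(W)$ is $k$-filled.
\end{lemma}
\begin{proof}
Since $p^2<r$, the vector $e$ is interior to $\Cp$. So $\rank(H)=r$, which gives the first two claims. Every $k$-dimensional face contains $k$ independent columns of $W$. It therefore suffices to show that, for $|I|=k$, the rows of $H$ supported in $I$ span $\R^I$.

Suppose that a nonzero $v\in\R^I$ is orthogonal to these rows. For large $\lambda$, the vector $y=v+\lambda(e-e_I)$ has nonnegative inner product with every row of $H$, and hence with all of $\Cp$. The vector $e_I\in\Cp$ is a nonnegative combination of rows supported in $I$, so $y^\top e_I=0$. Take $j\notin I$, $\mu>\lambda/\|v\|^2$, and $h=e_I+t(e_j-\mu v)$. Then
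\[
(e^\top h)^2-k\|h\|^2=2kt+O(t^2),
\]
so $h\in\Cp$ for small $t>0$. But $y^\top h=t(\lambda-\mu\|v\|^2)<0$, a contradiction.
\end{proof}

The next lemma turns a pair of bases into a pair of factorizations.

\begin{lemma}\label{l:real}
If $W\Cp\cu\cone(W')$ and $W'\Cp\cu\cone(W)$, then $WH^\top=W'H'^\top$ for some $p$-SSC matrices $H,H'$.
\end{lemma}
\begin{proof}
The cone $\{(h,h')\ge0\mid Wh=W'h'\}$ is polyhedral, and both of its projections contain $\Cp$. Take its generators as the rows of $(H\;\,H')$.
\end{proof}

\section{Identifiability without full rank or normalization}\label{s:3}

\subsection{Uniqueness}

We compare two cones through the faces of their sum. A face of the sum that is large enough meets one of the two cones in dimension at least $k$, and this is where $d/2$ comes from. A similar dimension count underlies McMullen's theorem that a simplicial polytope has at most one triangulation without small interior faces \cite{M}.

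\begin{lemma}\label{l:sum}
Let $S$ and $T$ be $k$-filled. Every face $G$ of $S+T$ with $\dim G\ge2k-1$ is spanned by the columns of $X$ that it contains.
\end{lemma}
\begin{proof}
Let $E$ be the span of these columns. The sets $S\cap G$ and $T\cap G$ are faces of $S$ and $T$. They contain the same data points as $G$, and their sum is $G$. One of them, say $S\cap G$, has dimension at least $k$. Hence $\spn(S\cap G)=E\cu\spn(T\cap G)$. It follows that $T\cap G$ spans $G$. So $T\cap G$ also has dimension at least $k$, and its span is $E$.
\end{proof}

\begin{proposition}\label{p:uni}
Let $W^\#$ be $2k$-simplicial with columns $w_1,\dots,w_r$. Suppose that $S=\cone(W^\#)$ and $T=\cone(W)$ are $k$-filled and that $S+T$ is pointed. Then $T\cu S$, and $W$ has more than $r$ columns unless it equals $W^\#$ up to permutation and positive scaling.
\end{proposition}
\begin{proof}
\emph{Containment.} Let $G$ be a $2k$-dimensional face of $S+T$. By Lemma~\ref{l:sum}, the face $S\cap G$ of $S$ has dimension $2k$. It is therefore a simplicial cone, with exactly $2k$ facets. By the same lemma, each facet $G'$ of $G$ is spanned by $S\cap G'$. So distinct facets of $G$ contain distinct facets of $S\cap G$. Being pointed, $G$ has at least $2k$ facets. Thus every facet inequality of $S\cap G$ is a facet inequality of $G$, and $G\cu S$. Every extreme ray of $S+T$ lies in some such $G$, so $T\cu S$.

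\emph{Counting.} Let $B$ be the set of $i$ such that no column of $W$ is a positive multiple of $w_i$. If $B$ is empty we are done. A point on a simplicial face of $S$ is a nonnegative combination of the $w_j$ in a unique way, so its support is well defined.

Fix $i\in B$, and let $J\ni i$ index a $2k$-dimensional face of $S$. Let $i\in I\cu J$ with $|I|=k$. The face indexed by $I$ is spanned by data, so it contains a data point with $i$ in its support. This point is a nonnegative combination of columns of $W$, and the columns used lie on the same face. Hence some column of $W$ has a support $\sigma$ with $i\in\sigma\cu I$. Also $|\sigma|\ge2$, because $i\in B$.

Suppose we have found at most $k$ such columns. Delete from $J$ one element other than $i$ of each of their supports. At least $k$ indices remain, and choosing $I$ among them gives a new column. So each $i\in B$ lies in the supports of at least $k+1$ columns whose support size is between $2$ and $k$. By double counting, $W$ has at least $r-|B|+\frac{k+1}{k}|B|>r$ columns.
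\end{proof}

Under the hypotheses of Theorem~\ref{th:1}, both bases are nonnegative, so $S+T$ is pointed. Both have at least $d>k$ columns. Lemma~\ref{l:fill} and Proposition~\ref{p:uni} therefore prove the first part of the theorem.

\subsection{The exact algorithm}

We now prove the second part. Let $S=\cone(W^\#)$.

\emph{Finding one face.} Split the indices of a $2k$-dimensional face into halves $I_1,I_2$, and let $E_1,E_2$ be the spans of the corresponding columns. Each is spanned by $k$ data points, so there are at most $n^{2k}$ guesses for $(E_1,E_2)$. Project the data points lying in $E_1\oplus E_2$ onto $E_1$ along $E_2$. For a correct guess, the images lie in $\cone(w_i:i\in I_1)$. They include a positive multiple of each such $w_i$, because the face indexed by $I_2\cup\{i\}$ is spanned by data. This gives the rays of one $k$-dimensional face.

\emph{Moving to the neighbouring faces.} Suppose we know the rays $w_i$, $i\in I$, of a $k$-dimensional face $G$. Modulo $\spn G$, the extreme rays of $S$ correspond to the $(k+1)$-dimensional faces $G'\supset G$. Each such face contains a data point $y\notin G$. So $S$ and $\cone(X)$ agree modulo $\spn G$, and linear programming finds such a point $y$ for every $G'$.

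The face $G'$ is simplicial, and its additional ray has the form $v=y+\sum_{i\in I}c_iw_i$. A data point in $\spn G'\setminus\spn G$ can be written as
\[
ty+\sum_{i\in I}a_iw_i=tv+\sum_{i\in I}(a_i-tc_i)w_i,\qquad t>0,
\]
so $c_i\le a_i/t$. Equality holds for some data point, because the facet of $G'$ opposite to $w_i$ is spanned by data. Thus $c_i=\min a_i/t$, and we know all the rays of $G'$. The $k$-dimensional faces are connected through the $(k+1)$-dimensional ones, so repeating this step finds all the rays of $S$.

\emph{Discarding wrong guesses.} Each ray of $S$ spans the intersection of two subspaces spanned by data, so it has a generator of polynomial bit size. Abort a run if a step is undefined, if a ray exceeds this size, or if more than $n$ rays appear. A run then visits at most $n^k$ sets of $k$ rays. Keep its output if it is nonnegative and generates a $k$-filled cone. This can be checked by linear programming on all sets of $k$ columns. Return a kept output with the fewest columns. By Proposition~\ref{p:uni} it is $W^\#$, up to permutation and scaling. \qed

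\subsection{Proof of Theorem~\ref{th:2}}

The $p$-SSC weakens as $p$ grows, so we may assume $p^2<r$. A nonzero vector of $\Cp$ has at least $p^2$ nonzero entries. By compactness of $\Cp\cap\Delta^r$, we get the following.
\begin{quote}
$(\ast)$ Let $\psi\ge0$ be continuous and positively homogeneous on $\R_+^r$, and suppose that it vanishes only on vectors with fewer than $p^2$ nonzero entries. Then $\psi(h)\ge\eta\,e^\top h$ on $\Cp$ for all small $\eta>0$.
\end{quote}
In each case we build two bases in $\R^d$ that satisfy Lemma~\ref{l:real} and whose columns lie in a common open half-space. An invertible linear map then makes both bases nonnegative. The resulting $X$ has rank $d$, since $p^2<r$.

(a) Partition $\{1,\dots,d-1\}$ into nonempty sets $A,B$ of size at most $\lfloor d/2\rfloor$. Let $W$ have columns $\eta e_a$ $(a\in A)$, $e_b$ $(b\in B)$ and $e_d$. Let $W'$ have columns $e_a+e_d$, $\eta(e_b-e_d)$ and $e_d$. Then
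\[
\cone(W)=\R^d_+,\qquad\cone(W')=\{x\mid x_1,\dots,x_{d-1}\ge0,\ x_d+x(B)-x(A)\ge0\}.
\]
The two inclusions in Lemma~\ref{l:real} read $h_d+h(B)\ge\eta h(A)$ and $h_d+h(A)\ge\eta h(B)$ on $\Cp$. Both follow from $(\ast)$. The functional $x_d+2\sum_{j<d}x_j$ is positive on all columns.

(b) Write $d-1=a+b$ with $2\le a,b\le\lfloor d/2\rfloor$. Let $A\subset\R^{a-1}$ and $B\subset\R^{b-1}$ be the vertex sets of two simplices, and let $Z\subset\R^2$ be that of a polygon with $r-d+1$ vertices. Assume all three polytopes have the origin in their interior, and let $\phi_A,\phi_B,\phi_Z$ be their gauge functions. Put
\[
S=\{\phi_A(x)+2\phi_B(y)+\phi_Z(z)\le t\},\qquad T=\{2\phi_A(x)+\phi_B(y)+\phi_Z(z)\le t\}.
\]
These are distinct cones in $\R^d$ over free sums of simplicial polytopes. So each has $r$ extreme rays and simplicial proper faces. Generate $S$ by the matrix $W$ with columns $\eta(x,0,0,1)$, $(0,y/2,0,1)$ and $(0,0,z,1)$, for $x\in A$, $y\in B$, $z\in Z$. At the point $Wh$, the slack in the inequality defining $T$ is at least $\psi(h)-\eta h(A)$, where
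\[
\psi(h)=\tfrac12h(B)+h(Z)-\phi_Z\Big(\sum_{z\in Z}h_zz\Big)\ge0 .
\]
The function $\psi$ vanishes only if $h$ is supported on $A$ and one edge of the polygon. This allows at most $\lfloor d/2\rfloor+2<p^2$ nonzero entries. By $(\ast)$, $W\Cp\cu T$. Exchanging the roles of $A$ and $B$ gives $W'$. All columns have $t>0$. \qed

\begin{remark}[Nonnegativity of $W$]
Nonnegativity of the basis plays no role in the min-vol proofs, but it is essential in Theorem~\ref{th:1}. Let $W$ have columns $e_j$ $(j<d)$ and $\eta e_d$, and let $W'$ have columns $e_j+e_d$ $(j<d)$ and $-\eta e_d$. Both inclusions in Lemma~\ref{l:real} read $\sum_{j<d}h_j\ge\eta h_d$. By $(\ast)$, uniqueness with signed bases fails for every $p>1$.
\end{remark}

\subsection{Comparison with earlier conditions}

\begin{itemize}
\item Separable NMF needs neither full rank nor normalization \cite{AGKM}. It is the case $k=1$ of Theorem~\ref{th:1}.
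\item Ge and Zou \cite{GZ} recover $W$ by intersecting faces filled with data, and we borrow their word. They work with a simplex. They assume that the faces they use contain a data point interior to the hull of others, and that the data is otherwise in general position.
\item The facet-based conditions of Abdolali and Gillis \cite{AG} are the closest earlier result, as they allow $r>d$. They require each facet of $\conv(W)$ to hold more data points than any other facet of $\conv(X)$. The corresponding algorithms enumerate facets or solve integer programs. These conditions cover data that the $p$-SSC does not. On the other hand, the $p$-SSC involves no counting and survives the addition of arbitrary points of $\conv(W)$.
\item Overcomplete dictionary learning, as in \cite{AGM}, allows signed coefficients, but relies on an incoherent basis and random supports.
\end{itemize}

\begin{remark}[Volume fails for every $p>1$]\label{rem:vol}
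Take a simplex $\Sigma$ of dimension $D\ge2$. Add vertices at a small height $\eta$ above the centroids of $D-1$ of its facets. This gives a simplicial polytope $P$ with $r=2D$ vertices. Let $\lambda$ be the barycentric coordinate of a vertex $w_1$ of $\Sigma$. Let the rows of $H$ be the vertices of $\{h\in\Delta^r\mid h_1\le1/p\}$, so that $H$ is $p$-SSC. All data points satisfy $\lambda\le\theta:=\frac23+\frac1{3p}<1$. Dilate $\Sigma$ by $1+O(\eta)$ and cut it at $\lambda=\theta$. The result contains the data and has $2D$ vertices. For small $\eta$ its volume is less than $\vol\Sigma<\vol P$.
\end{remark}

\section{Robustness and polynomial-time recovery}\label{s:4}

\subsection{Proof of Theorem~\ref{th:3}}

For every $h\in\Cp\cap\Delta^r$, the hypotheses give
\begin{equation}\label{eq:mut}
Wh\in P+2\ve\mathbb B,\qquad W^\#h\in\conv(W)+2\ve\mathbb B .
\end{equation}
Suppose the theorem is false. Then there are matrices $W_\nu$ satisfying \eqref{eq:mut} with $\ve_\nu\to0$, whose errors $s_\nu>0$ satisfy $\ve_\nu/s_\nu\to0$. Permute their columns so that $s_\nu=\|W_\nu-W^\#\|_{1,2}$.

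The set $\Cp\cap\Delta^r$ spans $\R^r$, so the sequence $W_\nu$ is bounded. Any limit satisfies \eqref{eq:mut} with $\ve=0$. Append a row of ones to it and to $W^\#$, which makes the sum of the two cones pointed. Lemma~\ref{l:real}, Lemma~\ref{l:fill} and Proposition~\ref{p:uni} then show that the limit is a column permutation of $W^\#$. Hence $s_\nu\to0$. Along a subsequence, $E_\nu=(W_\nu-W^\#)/s_\nu$ tends to some $E\ne0$.

Let $J$ consist of $2k-1$ of the vertices of a simplex face of $P$ with $2k$ vertices. Let $h\in\Cp\cap\Delta^r$ be supported in $J$, and let $\mathcal T=\cone(P-W^\#h)$. The first inclusion in \eqref{eq:mut} gives $Eh\in\mathcal T$. The second gives $h_\nu\in\Delta^r$ with $W_\nu h_\nu=W^\#h+O(\ve_\nu)$. The point $W^\#h$ has a unique representation, so $h_\nu\to h$. Since
\[
-E_\nu h_\nu=(W^\#h_\nu-W^\#h)/s_\nu+o(1),
\]
we also get $-Eh\in\mathcal T$. Thus $Eh$ is parallel to the face $J$.

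These vectors $h$ span $\R^J$: either $k=1$ and $h$ is a unit vector, or $p^2<2k-1$. So $Ee_i$ is parallel to the face $J$ for every such $J\ni i$. The only vector parallel to all these faces is zero. Hence $E=0$, a contradiction. \qed

\subsection{Geometric intuition and building blocks for Theorem~\ref{th:4}}

A uniform point of a simplex with about $d$ vertices has barycentric coordinates with $\|h\|^2\approx2/d$. So, once $p^2$ is somewhat below $d/2$, the hull of the noiseless data covers most of every facet of $P$. A random ray from the interior then leaves this hull through a true facet. Repeating the experiment inside that facet reveals its ridges, and so its vertices. From there we cross ridges, as in gift wrapping \cite{CK}. To avoid visiting all facets, we use bisection to find a ridge behind which there is a new vertex.

Uniform samples were used to learn a simplex, by a moment method, in \cite{AGR}. Here the algorithm draws its own samples, using the following result \cite{DFK,KLS}. Given rational points and $\beta>0$, one can sample from a distribution within total variation $\beta$ of the uniform one on their convex hull, in time polynomial in the input size and $1/\beta$.

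Put $D=d-1$, $\kappa=D/\gamma$ and $\beta=1/(1000D)$. We write $\Oe$ for a quantity at most $\kappa^C\ve$, and $\Om$ for one at least $\kappa^{-C}$, where $C$ is an absolute constant. These bounds are computable from the input. Only finitely many occur, and we choose $C_1$ last, so that every $\Oe$ is negligible next to every $\Om$. Since $p\ge1$, a large $C_0$ forces $D$ to be large. By Appendix~\ref{a:red}, we may assume $m=D$.

For a polytope $Q$ with vertex matrix $V$, let
\[
\core(Q)=\{Vh\mid h\ge0,\ e^\top h=1,\ \|h\|\le1/p\}.
\]
A finite set $Y\subset\aff Q$ is a \emph{$\delta$-sketch} of $Q$ if $\core(Q)\cu\conv(Y)+\delta\mathbb B$ and $Y\cu Q+\delta\mathbb B$. The data is an $\ve$-sketch of $P$.

Fix a point $o$ interior to $Q$, working within $\aff Q$. For a facet $F$, define $a_F$ by $a_F^\top(x-o)=1$ on $F$. A \emph{shot} from $o$ towards $y$ returns a basic optimal solution of
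\[
\max_a\ a^\top(y-o)\quad\text{such that}\quad a^\top(x-o)\le1\ \text{ for all }x\in Y .
\]
The next five lemmas are proved in the Appendix. All their procedures take polynomial time.

\begin{lemma}[One shot]\label{l:shot}
Let $Y$ be a $\delta$-sketch of a polytope $Q$ of diameter at most $1$, and let $o+\rho\mathbb B\cu Q\cap\conv(Y)$. Suppose the ray from $o$ towards $y$ leaves $Q$ at a point $z$ of a facet $F$, with $(z+\rho\mathbb B)\cap\aff F\cu\core(Q)$. Then the shot returns $a$ with $\|a-a_F\|\le5\delta/\rho^3$.
\end{lemma}

\begin{lemma}[Random shots]\label{l:rand}
Let $Q$ be $P$, or a $(D-1)$-simplex of diameter at most $1$ with $\kappa^{O(1)}$-Lipschitz barycentric coordinates. Let $Y$ be an $\Oe$-sketch of $Q$. Let $o$ be the mean of $M=\Theta(D^2\log n)$ samples from $\conv(Y)$. With probability at least $1-\frac1{100n}$, the point $o$ has the following properties.
\begin{enumerate}
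\item A ball of radius $\Om$ around $o$ lies in $Q\cap\conv(Y)$.
\item With probability at least $1-0.03/D$, a shot towards a fresh sample returns some $a_F$ up to $\Oe$.
\item In the simplex case, each facet is returned in this way with probability at least $0.8/D$.
\end{enumerate}
\end{lemma}

From now on, $o$ is such a point for $P$, and $a_F$ refers to this point when $F$ is a facet of $P$.

\begin{lemma}[Vertices of a facet]\label{l:facet}
Given $a_F$ up to $\Oe$, one can compute the vertices of $F$ up to $\Oe$, with failure probability at most $\frac1{50n}$.
\end{lemma}

\begin{lemma}[Crossing a ridge]\label{l:cross}
There is $\delta_0=\Om$ with the following property. Given the vertices of a facet $F$ up to $\delta_0$, and a ridge $R\subset F$, one shot returns $a_{F'}$ up to $\Oe$, where $F'$ is the other facet containing $R$. This bound does not depend on the error in the given vertices.
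\end{lemma}

\begin{lemma}[Choosing a ridge]\label{l:search}
Suppose a set $V'$ of vertices of $P$ is known up to $\Oe$, and includes the vertices of two specified adjacent facets. With failure probability at most $\frac1{100n}$, one can either conclude that $V'$ contains all vertices, or find a facet with vertices in $V'$ and a ridge of it whose other facet has a vertex outside $V'$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:4}}

The algorithm is as follows.
\begin{enumerate}
\item Compute $o$, and find a facet by one random shot (Lemma~\ref{l:rand}).
\item Compute its vertices. Cross one of its ridges and compute the vertices of the neighbouring facet (Lemmas~\ref{l:facet} and~\ref{l:cross}).
\item While Lemma~\ref{l:search} returns a ridge, cross it, compute the vertices of the new facet, and store the new vertex.
\end{enumerate}
Every vertex comes from Lemma~\ref{l:facet}, applied to the output of Lemma~\ref{l:rand} or Lemma~\ref{l:cross}. The accuracy of these outputs does not depend on earlier errors, as long as those stay below $\delta_0$. By induction, all stored vertices obey one common bound $\Oe<\delta_0$. Distinct vertices of $P$ are at least $\gamma$ apart, so repeated vertices are recognized.

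Each round adds a vertex, so there are at most $r\le n$ rounds. The failure probabilities add up to less than $0.1$.

Samples are rounded to polynomially many bits. This is harmless, because the proofs use only that centres and exit points lie in regions with room $\Om$ to spare. Bit sizes do not grow from round to round, because the constraints of a shot in $P$ involve only the data and $o$. A run that exceeds the resulting polynomial time bound is stopped. \qed

\section{Conclusion}

Up to $p^2\approx d/2$, the expanded SSC keeps two advantages of separability: it needs no normalization, and it allows any number of components. In the row-stochastic model it also gives an error linear in the noise and, for simplicial polytopes, recovery in polynomial time. Beyond $d/2$, unnormalized NMF is not identifiable from the $p$-SSC, even when $r=d$.

\paragraph{Further research}
The constants in Theorem~\ref{th:3} are not explicit. Theorem~\ref{th:4} applies only to large $d$, and the margin $\gamma$ can be exponentially small when $P$ has many facets. A noise bound that depends only on the low-dimensional faces would be preferable. Theorem~\ref{th:2} concerns the unnormalized model, and we do not know the exact threshold for row-stochastic $H$ when $r>d$. Finally, we do not know whether the exponent in Theorem~\ref{th:1} must grow with $p$.

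\appendix

\section{Preliminary results for Theorem~\ref{th:4}}

\subsection{Balanced points}\label{a:bal}

Let $s\in\{D-1,D,D+1\}$. Call $h\in\Delta^s$ \emph{balanced} if $\|h\|^2\le1/(p^2+1)$ and $\min_ih_i\ge D^{-4}$. The centroid is balanced. We use three facts.

\medskip\noindent
\textbf{(F1)} \emph{A uniform $h\in\Delta^s$ is balanced with probability at least $1-0.01/D$.}

Write $h=\xi/e^\top\xi$, where the $\xi_i$ are independent standard exponentials. The centred sums $e^\top\xi-s$ and $\|\xi\|^2-2s$ have fourth moments $O(D^2)$. So both are at most $u=tD^{3/4}$ in absolute value, except with probability $O(t^{-4}/D)$. Fix a large constant $t$. On this event, for $C_0$ large,
\[
\|h\|^{-2}\ge\frac{(s-u)^2}{2s+u}\ge\frac s2-\frac{5u}4\ge p^2+1 .
\]
Finally, $\Pr(\min_ih_i<D^{-4})\le s^2D^{-4}=O(D^{-2})$.

\medskip\noindent
\textbf{(F2)} \emph{If a simplex with $s$ vertices has $\kappa^{O(1)}$-Lipschitz barycentric coordinates, then its core contains a relative ball of radius $\Om$ around each point with balanced coordinates.}

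This holds because $1/p-1/\sqrt{p^2+1}\ge D^{-3/2}/2$.

\medskip\noindent
\textbf{(F3)} \emph{Each facet $F$ of $P$, and each simplex $\conv(F,v)$ with $v\notin F$ a vertex, has $O(\gamma^{-2})$-Lipschitz barycentric coordinates. So $\core(P)$ contains a ball of radius $\Om$.}

The ridge opposite to a vertex of $F$ lies in a facet missing that vertex. So all heights of $F$ are at least $\gamma$, and its coordinates $\mu_i$ are $\gamma^{-1}$-Lipschitz. Let $\pi$ be the orthogonal projection onto $\aff F$, and let $f_F$ be the signed distance to $\aff F$, nonnegative on $P$. The coordinates of $\conv(F,v)$ are $\lambda_v=f_F/f_F(v)$ and $\mu_i\circ\pi-\mu_i(\pi v)\lambda_v$, which gives the bound.

\subsection{Reduction to $m=D$}\label{a:red}

If $\ve=0$, restrict to the affine hull of the data. Otherwise, for $m>D$, we use the semidefinite relaxation of \cite{VVYZ}: minimize $\max_j(x_j-x_1)^\top Z(x_j-x_1)$ over $0\preceq Z\preceq I$ with trace $m-D$. The projector orthogonal to $P$ has value at most $4\ve^2$, so we can compute a $Z$ of value $O(\ve^2)$. The trace condition forces its $m-D$ largest eigenvalues to be at least $1/(D+1)$. The other eigenvectors, computed to sufficient precision, therefore give a $D$-dimensional affine space through $x_1$ that is within $O(\sqrt D\,\ve)$ of all data points, and hence of $\core(P)$.

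Each vertex of $P$ equals $Dc_F-(D-1)c_R$, where $c_F,c_R\in\core(P)$ are the centroids of a facet and of one of its ridges. So orthogonal projection onto this space moves the points of $P$ by $\Oe$. By (F3), it changes distances in $\aff P$ by a factor $1-\Oe$. The projected data thus satisfies the hypotheses of the theorem with margin $\gamma/2$, which we rename $\gamma$.

\section{Proofs of the building blocks}

\subsection{Proof of Lemma~\ref{l:shot}}

Both $a$ and $a_F$ have norm at most $1/\rho$. The vector $a_F/(1+\delta/\rho)$ is feasible, so $a^\top(z-o)\ge1-\delta/\rho$. On the disc $(z+\rho\mathbb B)\cap\aff F$ we have $a^\top(x-o)\le1+\delta/\rho$.

Hence $b=a-a_F$ satisfies $|b^\top(z-o)|\le\delta/\rho$, and its component parallel to $F$ has norm at most $2\delta/\rho^2$. The vector $z-o$ has norm at most $1$, and its component normal to $F$ has length at least $\rho$. So the normal component of $b$ has length at most $3\delta/\rho^3$. \qed

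\subsection{Proof of Lemma~\ref{l:rand}}

Let $L=\conv(Y)$, and let $\delta=\Oe$ be the accuracy of the sketch. By (F2) and (F3), $\core(Q)$ contains a ball of radius $\rho_0=\Om$. Take its centre as the origin. Comparing support functions gives
\[
(1-\delta/\rho_0)\core(Q)\cu L\cu(1+\delta/\rho_0)Q .
\]
Triangulate $Q$ without new vertices and apply (F1) in each simplex. This gives $\vol\core(Q)\ge(1-0.01/D)\vol Q$. Consequently each sample is within total variation $0.02/D$ of a uniform point of $Q$.

1. A sample lies in $(1-\frac1{10D})L$ with probability at least $0.8$. By Hoeffding's inequality, at least half of the $M$ samples do so, except with probability $\frac1{200n}$. Then $o\in(1-\frac1{20D})L$, so $L$ contains a ball of radius $\Om$ around $o$. After reducing the radius by $\delta$, so does $Q$.

2. The ray from $o$ through a uniform point of $Q$ leaves through the facet $F$ with probability $\vol\conv(o,F)/\vol Q$. Given $F$, the exit point is uniform on $F$. By (F1), it is balanced except with probability $0.01/D$. Now apply (F2) and Lemma~\ref{l:shot}, and add the total variation error.

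3. In a simplex, the probability of leaving through the $i$th facet is the barycentric coordinate $\lambda_i(o)$. On $L$ we have $-1\le\lambda_i\le2$. So the expectation of $\lambda_i$ at a sample is at least $0.94/D$. By Hoeffding's inequality, $\lambda_i(o)\ge0.9/D$ for all $i$, except with probability $\frac1{200n}$. Subtracting the error $0.03/D$ of item 2 leaves at least $0.8/D$. \qed

\subsection{Proof of Lemma~\ref{l:facet}}

Let $a$ be the given vector. Keep the data points with $|a^\top(x_j-o)-1|\le\tau$. Choose $\tau=\Oe$ so that every point whose noiseless part lies on $F$ is kept. The convex hull of those noiseless parts contains $\core(F)$. Conversely, the noiseless part of a kept point is within $\Oe$ of $\aff F$. It therefore puts weight at most $\Oe/\gamma$ on vertices outside $F$, and it is within $\Oe$ of $F$.

Project the kept points orthogonally onto the hyperplane $a^\top(x-o)=1$. This projection moves the points of $F$ by $\Oe$. So we obtain an $\Oe$-sketch of the projected simplex $Q$, and Lemma~\ref{l:rand} applies to it. Compute its centre $o'$ and fire $M$ random shots. Let $\tau'=\Oe$ be the accuracy given by that lemma. By Hoeffding's inequality, except with probability $\frac1{100n}$, each facet of $Q$ is returned at least $M/(2D)$ times, and at most $M/(4D)$ outputs are inaccurate.

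Retain the outputs that have at least $M/(2D)$ outputs within distance $2\tau'$. Every accurate output is retained, and every retained output is within $3\tau'$ of a true vector $a_i$. The true vectors satisfy
\[
1-a_i^\top(x-o')=\lambda_i(x)/\lambda_i(o').
\]
Evaluating at the vertices shows that they are at least $1$ apart. We can thus select one estimate $\tilde a_i$ for each. The values of the $D$ functions $1-\tilde a_i^\top(x-o')$ at the vertices of $Q$ form the matrix $\operatorname{diag}(1/\lambda_i(o'))+\Oe$. So the point where all of them but the $i$th vanish has barycentric coordinates $e_i+\Oe$. \qed

\subsection{Proof of Lemma~\ref{l:cross}}

Let $\rho=\Om$ be the radius of the ball around $o$. For each facet $G$, put $\ell_G(x)=a_G^\top(x-o)$. Then $1\le\|a_G\|\le1/\rho$, and $\ell_G\le1-\gamma$ at every vertex outside $G$.

Let $c$ be the centroid of $R$, and let $v$ be the vertex of $F$ outside $R$. Put $y=c+t(c-v)$ with $0<t\le\gamma\rho/D$. Any facet $G\ne F,F'$ misses a vertex of $R$. Therefore
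\[
\ell_F(y)=1,\qquad1+t\gamma\le\ell_{F'}(y)\le1+t/\rho,\qquad\ell_G(y)\le1-\gamma/D+t/\rho\le1 .
\]
The ray towards $y$ thus leaves $P$ at $z=o+(y-o)/\ell_{F'}(y)\in F'$, and $\|z-c\|=O(t/\rho)$. For all $G\ne F'$ we have $\ell_G(z)\le1-t\gamma/2$. So the disc of radius $\rho t\gamma/2$ around $z$ in $\aff F'$ lies in $F'$.

The coordinates of $c$ in $F'$ have squared norm $1/(D-1)\le1/(p^2+1)$. By (F3), we can fix $t=\Om$ so small that the whole disc lies in $\core(P)$. An error $\delta_0$ in the vertices moves $y$ by $O(\delta_0)$ and the exit point by $O(\delta_0/\rho)$. For a small enough $\delta_0=\Om$, the perturbed exit point still lies in $F'$ and keeps a disc of half the radius. Apply Lemma~\ref{l:shot} with $\delta=\ve$. \qed

\subsection{Proof of Lemma~\ref{l:search}}

Let $A$ be the convex hull of the estimates of $V'$. By (F3), $A$ contains a ball of radius $\Om$ around the centroid $o''$ of the $D+1$ estimates from the two specified facets. Call a facet of $A$ \emph{valid} if every data point is within $\tau$ of its inner half-space.

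\emph{Valid facets are true facets.} Suppose a facet $F$ of $P$ has all its vertices in $V'$. By (F3), their estimates span a hyperplane whose signed distance function is within $\Oe$ of $f_F$ on $P+\mathbb B$. The other estimates lie at distance at least $\gamma-\Oe$ on its inner side. So $F$ gives a facet of $A$ with exactly these $D$ vertices. Fix $\tau=\Oe$ so that all such facets are valid, and so that $\tau$ is at least $\ve$ plus the error of the estimates.

Conversely, let $g$ be the signed distance function of a valid facet, and let $I$ index $D$ affinely independent estimates on it. Then $|g(w_i)|=\Oe$ for $i\in I$, and $g\ge-\Oe$ on $\core(P)$. For $j\notin I$, the centroid of the vertices indexed by $I\cup\{j\}$ lies in $\core(P)$. So $g(w_j)\ge-\Oe$, and $g+\eta\ge0$ on $P$ for some $\eta=\Oe$. By Farkas' lemma,
\[
g+\eta=c_0+\sum_Gc_Gf_G\qquad\text{with }c_0,c_G\ge0 .
\]
Comparing gradients gives $\sum_Gc_G\ge1$. If no facet of $P$ contained all $w_i$, $i\in I$, then summing over these vertices would give $\Oe\ge\gamma$. Hence every valid facet comes from a facet of $P$ with vertices in $V'$.

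\emph{Detecting a missing vertex.} For each data point other than $o''$, compute by linear programming a facet of $A$ through which the ray from $o''$ towards that point leaves $A$. If $V'$ contains all vertices, then all data points are within $\tau$ of $A$, and every facet is valid.

Suppose instead that a vertex $w$ is missing. Let $F$ be a facet containing $w$, with centroid $c_F$. Let $u\in\conv(V')$ and $\sigma=\|u-c_F\|<\gamma$. The weight of $u$ on vertices outside $F$ is at most $\sigma/\gamma$. So $c_F$ is within $2\sigma/\gamma$ of the ridge of $F$ opposite to $w$. That distance is at least $\gamma/D$, so $\sigma\ge\gamma^2/(2D)$. Since $c_F\in\core(P)$, some data point is at distance $\Om$ from $A$. Because of the ball around $o''$, it lies at distance $\Om$ beyond the facet computed for it. That facet is invalid.

\emph{Bisection.} Move $o''$ to the origin. Let $u_1$ be the mean of the vertices of an invalid facet. Let $u_0$ be a linear combination of the $D$ vertices of a known valid facet, with independent uniform coefficients in $\{1,\dots,100n2^n\}$. Let $G$ be a face of $A$ of dimension at most $D-3$, possibly empty. The segment $[u_0,u_1]$ can meet $\cone(G)$ only if $u_0$ lies in the proper subspace $\spn(G,u_1)$. This has probability at most $1/(100n2^n)$, and $A$ has at most $2^n$ faces. So assume it happens for no $G$. Then two distinct facets whose cones share a point of the segment are adjacent.

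The cones over the facets cover the segment with closed intervals, whose endpoints have polynomial bit size. Bisect the segment, keeping a valid facet whose cone contains one end and an invalid facet whose cone contains the other. After polynomially many steps, the remaining piece is shorter than the gap between any two distinct endpoints. The intervals of the two facets then intersect, so the facets share a ridge.

The valid one comes from a facet $F$ of $P$, and the shared ridge comes from a ridge $R\subset F$. If the other facet of $P$ through $R$ had all its vertices in $V'$, then the neighbouring facet of $A$ would be valid. So it has a vertex outside $V'$, and we return $F$ and $R$. \qed

\end{document}
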